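\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{result}{Result}
\begin{document}

\title{Sharp Bounds on Line-Induced Negative Damping in RL Microgrids from Power Flow Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The high-fidelity third-order model of a droop-controlled microgrid contains a negative damping matrix $B'$ which, unlike the power flow matrix $G-jB$, depends on the internal structure of the network. This paper determines how much of $B'$ is fixed by $G$ and $B$. The networks considered consist of RL branches and ideal transformers, have arbitrary size and topology, and have $R/X$ ratios in a given range. For nondegenerate data, the largest and smallest negative damping of every angle pattern are found exactly by a search over one scalar. This gives a necessary and sufficient test for the frequency droop to outweigh $B'$ on all such networks. Sufficiency applies to ordinary line networks as well, while necessity uses transformers in general. If $0\prec G\preceq B$, the series RL equivalent is shown to underestimate $B'$ by at most the factor $(1+\sqrt2)/2$, which is sharp. Finally, the worst-case stability boundary of the full electromagnetic model, linearized at a flat voltage profile, is obtained in two regimes. The first is the slow-filter limit for lossy networks with distinct swing frequencies and a stable static voltage loop. The second allows any filter constant, and assumes $R/X\ge1$, regulated voltage magnitudes and zero steady reactive injections.
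\end{abstract}

\begin{IEEEkeywords}
Droop control, Kron reduction, microgrids, network equivalents, small-signal stability.
\end{IEEEkeywords}

\section{Introduction}

Stability studies of inverter-based microgrids require more information about the network than power flow studies do. The detailed model of \cite{pogaku} assigns states to every line and load, so all of them have to be known. What is usually at hand is much less: an admittance matrix at the nominal frequency, reduced to the inverter terminals. Steady-state phasor measurements at these terminals reveal nothing beyond this matrix.

Line dynamics were included in a low-order model by a perturbation method in \cite{iyer}. In \cite{vorobev}, Vorobev, Huang, Al Hosani, Kirtley and Turitsyn expanded the admittance matrix as $Y_0+Y_1s$ and showed that $B'=\operatorname{Im}Y_1$ is subtracted from the damping supplied by the droop. They also pointed out that $Y_0$ is not an adequate basis for dynamic simulation, and that $Y_1$ has to be computed from the original network. A natural question is how inadequate $Y_0$ actually is. Which values of $B'$ can hide behind a given power flow matrix, and which droop gains are safe for all of them?

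Later work has followed two directions. In the first, stability certificates are built from line or device parameters. Local rules were derived in \cite{rules}. A weighted Laplacian was shown in \cite{gorbunov} to decide stability for uniform $R/X$ and droop ratios, and a worst-case ratio was proposed for other networks. Sufficient decentralized conditions with line dynamics were given in \cite{haberle,saba,multipliers}. In the second direction, dynamic equivalents are constructed. Kron reduction \cite{dorfler} carries over to the time domain when $R/X$ is uniform \cite{caliskan}. For other networks, an equivalent fitted at the nominal frequency was studied in \cite{floriduz}, and an exact one that needs all line data was given in \cite{singh}. To our knowledge, the question above has not been considered in either direction.

Mathematically, the question is a moment problem. For one inverter it is classical \cite{krein}, and resembles the bounds on composite materials in \cite{milton}. For several inverters the moments are matrices that do not commute. The operator Jensen inequality \cite{choi} does not apply directly, because the relevant function is not operator concave, and the scalar answer turns out to be false in matrix form. The bounds below use the parallel addition of matrices \cite{anderson}. Their exactness is proved by a connectedness argument of the kind used for pairs of quadratic forms in \cite{yuan}.

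The contributions of this paper are as follows:
\begin{enumerate}
\item Exact upper and lower bounds on $B'$ are derived from nondegenerate power flow data, for RL networks with ideal transformers and any given range of $R/X$. An extremal network consists of two uniform networks and one additional line.
\item A necessary and sufficient test is obtained for the damping condition of \cite{vorobev} to hold on all these networks, together with the sharp error factor of the series RL equivalent.
\item The worst-case stability boundary of the full model at a flat voltage profile is found for slow filters, and for arbitrary filters when voltage magnitudes are regulated and $R/X\ge1$. The further assumptions are listed in Sections \ref{sec:slow} and \ref{sec:reg}.
\end{enumerate}

\section{Two-Bus Model}\label{sec:2bus}

The per-unit system is used throughout, and time is measured in units of $1/\omega_0$. A branch then has impedance $R+pX$, where $p=s+j$ and $s$ is the Laplace variable in the rotating frame. For an admittance $Y(p)$, we write
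\begin{equation}
Y(j)=G-jB,\qquad B'=\operatorname{Im}\frac{dY}{dp}(j).
\end{equation}
In the model of \cite{vorobev}, the damping coefficient of the inverter angle is $\lambda_p-B'$, where $\lambda_p=S_n/k_p$ is the inverter rating divided by its relative frequency droop. For a single line,
\begin{equation}\label{line}
B'=\frac{2RX^2}{(R^2+X^2)^2}=\frac{2GB^2}{G^2+B^2}.
\end{equation}

Let an inverter see the admittance $2-j$ towards an infinite bus. If the connection is one line, then $B'=4/5$. If it is a resistor in parallel with an inductor, then $B'=0$. If it is a line of admittance $1-j$ in parallel with a resistor, then $B'=1$. No power flow study at the nominal frequency can tell these networks apart.

The ambiguity is nevertheless bounded. Any RL connection is equivalent to parallel lines, with susceptances $b_k$ and ratios $r_k=R_k/X_k$, and possibly a resistor. Hence
\[
B=\sum b_k,\quad G\ge\sum b_kr_k,\quad B'=\sum b_k\frac{2r_k}{1+r_k^2}.
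\]
The function $2r/(1+r^2)$ is concave and increasing on $[0,1]$ and never exceeds $1$. Jensen's inequality, applied to this function continued by the constant $1$, gives
\begin{equation}\label{scalar}
B'\le\begin{cases}2GB^2/(G^2+B^2),&G\le B,\\ B,&G\ge B,\end{cases}
\end{equation}
and both values are attained. Thus, for one inverter on a predominantly inductive connection, the plain series line is the worst case. It will be seen in Section \ref{sec:test} that this fails for two inverters.

\section{Generalized Bounds}\label{sec:gen}

\subsection{Networks with a Given Power Flow Matrix}

Consider $N$ inverters connected by RL branches and ideal transformers with real ratios. The neutral and the infinite bus, if present, count as ground. Loads are RL branches, and are included in $G$ and $B$. The loop resistance and inductance matrices are positive semidefinite with a positive definite sum, so a real congruence diagonalizes both. This gives the well-known representation (see, e.g., \cite{singh})
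\begin{equation}\label{modal}
Y(p)=\sum_k\frac{c_kc_k^T}{\sin\varphi_k+p\cos\varphi_k},\qquad c_k\in\mathbb R^N .
\end{equation}
Here $\tan\varphi_k=\sum R_eI_e^2/\sum X_eI_e^2$ for the branch currents $I_e$ of the $k$th mode. It therefore lies between the extreme $R/X$ ratios of the branches. Conversely, each term of \eqref{modal} is realized by one line connected through ideal transformers. With $f(\varphi)=2\sin\varphi\cos^2\varphi$,
\begin{equation}\label{moments}
(G,B,B')=\sum_k\big(\sin\varphi_k,\cos\varphi_k,f(\varphi_k)\big)\,c_kc_k^T .
\end{equation}

Fix $G$, $B$ and a range $0\le\varphi_a<\varphi_b\le\pi/2$. A network is called \emph{compatible} if it has these $G$ and $B$ and all its $\varphi_k$ lie in $[\varphi_a,\varphi_b]$. The range $[0,\pi/2]$ means that nothing is known about $R/X$.

Put $\Delta=\varphi_b-\varphi_a$, $\sigma=\varphi_a+\varphi_b$ and
\[
\alpha_a(\varphi)=\frac{\sin(\varphi_b-\varphi)}{\sin\Delta},\qquad
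\alpha_b(\varphi)=\frac{\sin(\varphi-\varphi_a)}{\sin\Delta}.
\]
Every linear combination $h$ of $\sin\varphi$ and $\cos\varphi$ satisfies $h=\alpha_ah(\varphi_a)+\alpha_bh(\varphi_b)$. Knowing $G$ and $B$ is equivalent to knowing
\begin{align}
H_a&=\sum_k\alpha_a(\varphi_k)c_kc_k^T=\frac{B\sin\varphi_b-G\cos\varphi_b}{\sin\Delta},\nonumber\\
H_b&=\sum_k\alpha_b(\varphi_k)c_kc_k^T=\frac{G\cos\varphi_a-B\sin\varphi_a}{\sin\Delta}.\label{H}
\end{align}
The data are assumed to be \emph{nondegenerate}, meaning that $H_a$ and $H_b$ are positive definite on the range $\mathcal U$ of $G+B$. All $c_k$ lie in $\mathcal U$, and inverses of $H_a$, $H_b$ and their combinations are taken on $\mathcal U$. This convention covers islanded networks without shunts.

One compatible network is the parallel connection of two uniform networks, with matrices $H_a$ and $H_b$ and angles $\varphi_a$ and $\varphi_b$. Its negative damping is
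\begin{equation}
B_0'=f(\varphi_a)H_a+f(\varphi_b)H_b .
\end{equation}
To compare other networks with it, let
\[
e(\varphi)=2\sin(\varphi-\varphi_a)\sin(\varphi_b-\varphi)\sin(\varphi+\sigma).
\]
Both $f$ and $e$ equal $\frac12\sin3\varphi$ plus a combination of $\sin\varphi$ and $\cos\varphi$, and $e$ vanishes at both ends of the range. Hence $f-e=\alpha_af(\varphi_a)+\alpha_bf(\varphi_b)$, and
\begin{equation}\label{excess}
B'-B_0'=\sum_k e(\varphi_k)\,c_kc_k^T .
\end{equation}
If $2\varphi_a+\varphi_b\ge\pi$, then $e\le0$ and $B_0'$ is the largest possible $B'$. In the next two subsections it is assumed that $2\varphi_a+\varphi_b<\pi$.

\subsection{Upper Bound}

For $\psi$ in the interval $I=[\varphi_a,\min\{\varphi_b,(\pi-\varphi_b)/2\}]$, define
\begin{align}
w_i&=\frac{\sin(2\psi+\varphi_i)}{2\sin^2\Delta\,\sin^2(\psi+\sigma)},\qquad i=a,b,\label{w}\\
E(\psi)&=\big(w_aH_a^{-1}+w_bH_b^{-1}\big)^{-1}.\label{E}
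\end{align}
On $I$ one has $0<\psi+\sigma<\pi$, and the weights are nonnegative and not both zero. The combination $\alpha_aw_b+\alpha_bw_a$ equals $\sin(2\psi+\sigma-\varphi)$ divided by the denominator in \eqref{w}, since the two agree at both ends of the range. Using $\sin(x+y)\sin(x-y)=\sin^2x-\sin^2y$, one finds
\begin{equation}\label{key}
e(\varphi)\,(\alpha_aw_b+\alpha_bw_a)=\alpha_a\alpha_b\left[1-\frac{\sin^2(\varphi-\psi)}{\sin^2(\psi+\sigma)}\right].
\end{equation}
In addition, for all real $x$ and $y$,
\begin{multline*}
(\alpha_aw_b+\alpha_bw_a)(\alpha_aw_ax^2+\alpha_bw_by^2)\\
=\alpha_a\alpha_b(w_ax+w_by)^2+w_aw_b(\alpha_ax-\alpha_by)^2 .
\end{multline*}
Together these identities imply
\begin{equation}\label{cs}
e(\varphi)(w_ax+w_by)^2\le\alpha_aw_ax^2+\alpha_bw_by^2 ,
\end{equation}
the case $e(\varphi)\le0$ being trivial.

Take $\vartheta\in\mathcal U$ and put $z=E(\psi)\vartheta$. Apply \eqref{cs} with $\varphi=\varphi_k$, $x=c_k^TH_a^{-1}z$ and $y=c_k^TH_b^{-1}z$, so that $w_ax+w_by=c_k^T\vartheta$. Summation over $k$ with \eqref{H} and \eqref{excess} gives
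\[
\vartheta^T(B'-B_0')\vartheta\le z^T(w_aH_a^{-1}+w_bH_b^{-1})z=\vartheta^TE(\psi)\vartheta .
\]
Hence every compatible network satisfies
\begin{equation}\label{upper}
B'\preceq B_0'+E(\psi)\quad\text{for all }\psi\in I.
\end{equation}

\subsection{Extremal Network}

Let $M\succeq0$ be any real matrix, and put $\kappa=\min_{\psi\in I}\lambda_{\max}(ME(\psi))$. By \eqref{upper}, $\lambda_{\max}(M(B'-B_0'))\le\kappa$. We now construct a compatible network that attains this value. If $\kappa=0$, the two uniform networks do so. Otherwise, consider
\[
\mathcal C(\psi)=\{c\in\mathcal U\setminus\{0\}:\ c^TMc\ge\kappa\,c^TE(\psi)^{-1}c\}.
\]
This set is nonempty for each $\psi\in I$, by the definition of $\kappa$. It is also connected once $c$ and $-c$ are identified. Indeed, it is the set where a quadratic form is nonnegative. The component of $c$ in the negative eigenspace of this form can be shrunk to zero without leaving the set, and what remains is a subspace without its origin.

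Write $u_i=c^TH_i^{-1}c>0$ and
\[
D(\psi,c)=\alpha_a(\psi)u_a-\alpha_b(\psi)u_b .
\]
Let $I_+$ be the set of $\psi$ for which $D\ge0$ somewhere on $\mathcal C(\psi)$, and define $I_-$ likewise with $D\le0$. Both are closed, since $c$ can be normalized. They cover $I$, and $\varphi_a\in I_+$. As $I$ is connected, one of two cases occurs:
\begin{enumerate}
\item $I_+$ and $I_-$ meet at some $\psi$. Since $D$ is even in $c$, connectedness gives a $c\in\mathcal C(\psi)$ with $D=0$.
\item $I_-$ is empty. Then $D>0$ at the right end $\psi$ of $I$, for any $c\in\mathcal C(\psi)$. This is impossible at $\varphi_b$, so $\psi=(\pi-\varphi_b)/2$ and $w_b=0$.
\end{enumerate}
In both cases $\varphi_a<\psi<\varphi_b$. Scale $c$ so that $\alpha_a(\psi)u_a=1$. Then $\alpha_b(\psi)u_b\le1$, with equality unless $w_b=0$. Consequently, the matrices $H_i-\alpha_i(\psi)cc^T$ are positive semidefinite, and
\begin{equation}\label{worst}
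Y(p)=\frac{cc^T}{\sin\psi+p\cos\psi}+\sum_{i=a,b}\frac{H_i-\alpha_i(\psi)cc^T}{\sin\varphi_i+p\cos\varphi_i}
\end{equation}
is a compatible network. It has $B'-B_0'=e(\psi)cc^T$. By \eqref{key} with $\varphi=\psi$,
\[
c^TE(\psi)^{-1}c=\frac{w_a}{\alpha_a(\psi)}+\frac{w_b}{\alpha_b(\psi)}=\frac1{e(\psi)} .
\]
Thus $\lambda_{\max}(M(B'-B_0'))=e(\psi)\,c^TMc\ge\kappa$, as required.

For $2\varphi_a+\varphi_b\ge\pi$, set $I=\{\varphi_a\}$ and $E=0$. The following has been proved.

\begin{result}\label{r1}
For nondegenerate data and every $M\succeq0$,
\begin{equation}\label{minimax}
\max\lambda_{\max}\big(M(B'-B_0')\big)=\min_{\psi\in I}\lambda_{\max}\big(ME(\psi)\big),
\end{equation}
where the maximum is over all compatible networks. In particular, taking $M=\vartheta\vartheta^T$, the largest negative damping of a real angle pattern $\vartheta$ is
\begin{equation}\label{beta}
\beta(\vartheta)=\vartheta^TB_0'\vartheta+\min_{\psi\in I}\vartheta^TE(\psi)\vartheta .
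\end{equation}
\end{result}

The lower bound is symmetric. If $\varphi_a+2\varphi_b\le\pi$, then $e\ge0$ and $B_0'$ is the smallest possible $B'$. Otherwise, let $\psi$ run over $[\max\{\varphi_a,(\pi-\varphi_a)/2\},\varphi_b]$, where both weights \eqref{w} are nonpositive. Identity \eqref{key} is unchanged when $e$, $w_a$ and $w_b$ all change sign. The same argument, with the two ends exchanged, shows that the smallest value of $\vartheta^TB'\vartheta$ is $\vartheta^TB_0'\vartheta+\max_\psi\vartheta^TE(\psi)\vartheta$.

Three observations follow:
\begin{enumerate}
\item However large the hidden network is, its worst effect on a given pattern is reproduced by one line in addition to two uniform networks.
\item The ambiguity is of second order in the spread of $R/X$. Since $|e|\le2\sin^2(\Delta/2)$ and $\alpha_a+\alpha_b\ge1$, the matrix $B'-B_0'$ lies between $\pm2\sin^2(\Delta/2)(H_a+H_b)$.
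\item The bounds hold in particular for networks without transformers. For $N=1$ the network \eqref{worst} needs none, but for $N\ge2$ it generally does.
\end{enumerate}

\section{Stability Certificates}

\subsection{Damping Condition}\label{sec:test}

Let $\Lambda_p$ and $\Lambda_q$ be the diagonal matrices of inverse droop gains. The angle damping matrix in the model of \cite{vorobev} is $\Lambda_p-B'$. If it is positive definite for all compatible networks, then $\Lambda_p\succ B_0'$, and \eqref{minimax} can be applied with $M=(\Lambda_p-B_0')^{-1}$. The maximum is attained, so it is below $1$. Together with \eqref{upper}, this gives the following test.

\begin{result}\label{r2}
For nondegenerate data, $\Lambda_p\succ B'$ holds for every compatible network if and only if
\begin{equation}\label{test}
\Lambda_p\succ B_0'+E(\psi)\quad\text{for some }\psi\in I.
\end{equation}
\end{result}

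Suppose now that $G,B\succ0$ and that nothing is known about $R/X$. Then $H_a=B$, $H_b=G$ and $B_0'=0$. With $r=\tan\psi$, the test becomes
\begin{equation}\label{simple}
\Lambda_p^{-1}\prec rB^{-1}+\frac{1-r^2}{2}\,G^{-1}\quad\text{for some }r\in[0,1].
\end{equation}
The end points give $B'\preceq2G$ and $B'\preceq B$. The latter says that the delay introduced by an RL network never exceeds one radian of the fundamental.

The customary dynamic equivalent is $(R+pX)^{-1}$, with $R+jX=(G-jB)^{-1}$. Diagonalizing $G$ and $B$ by a common congruence and using \eqref{line}, its negative damping is found to be
\[
B_S'=2\big(G^{-1}+B^{-1}GB^{-1}\big)^{-1}.
\]
Let $G\preceq\gamma B$, and choose $r\in(0,1)$ with $2r/(1-r^2)=\gamma$. Then
\[
E^{-1}=\frac{1-r^2}{2}\big(G^{-1}+\gamma B^{-1}\big)\succeq(1-r^2)(B_S')^{-1}.
\]
By \eqref{upper}, every RL network with these $G$ and $B$ satisfies
\begin{equation}\label{factor}
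B'\preceq\frac{1}{1-r^2}\,B_S'=\frac{1+\sqrt{1+\gamma^2}}{2}\,B_S' .
\end{equation}

The factor cannot be lowered, even for two inverters and three ordinary branches. Connect the first inverter to the infinite bus by a line of admittance $r-j$, and the second by an inductor of admittance $-jK$. Join the inverters by a conductance $g<\gamma-r$. For large $K$, one has $G\preceq\gamma B$. The only nonzero entry of $B'$ is $B'_{11}=2r/(1+r^2)$, while $(G^{-1})_{11}=1/r$ and $(B^{-1}GB^{-1})_{11}=r+g$. Therefore,
\[
\lambda_{\max}\big((B_S')^{-1}B'\big)=\frac{1+r(r+g)}{1+r^2},
\]
which tends to $1/(1-r^2)$ as $g\to\gamma-r$. For $\gamma=1$, the factor is $(1+\sqrt2)/2\approx1.21$, whereas \eqref{scalar} gives $1$ for a single inverter.

\subsection{Full Model with Slow Filters}\label{sec:slow}

The damping condition is not by itself equivalent to stability, so the full electromagnetic model is considered next. All inverter voltages equal $1\angle0$ at the equilibrium. The steady injections, which are power flow data, form the diagonal matrices $P_0$ and $Q_0$. With the filter constant $T=\omega_0\tau$, the deviations $\vartheta$ and $\varrho$ of the angles and magnitudes satisfy
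\begin{subequations}\label{full}
\begin{align}
[s(1+Ts)\Lambda_p+B(s)-Q_0]\vartheta+[G(s)+P_0]\varrho&=0,\label{fullP}\\
[(1+Ts)\Lambda_q+B(s)+Q_0]\varrho-[G(s)-P_0]\vartheta&=0,\label{fullQ}
\end{align}
\end{subequations}
where $G(s)\mp jB(s)=Y(s\pm j)$. The model of \cite{vorobev} results from expanding $G(s)$ and $B(s)$ to first order. The microgrid is called stable if \eqref{full} has no nonzero solution with $\operatorname{Re}s\ge0$, apart from a uniform phase shift when it is islanded.

In this subsection, the following is assumed:
\begin{enumerate}
\item[(A1)] The data are nondegenerate and $\varphi_a>0$.
\item[(A2)] $J=B-Q_0\succ0$, and the eigenvalues $\Omega_i^2$ of $\Lambda_p^{-1}J$ are distinct.
\item[(A3)] The static voltage loop is stable, i.e., the eigenvalues of $\Lambda_q^{-1}[\Lambda_q+B+Q_0+(G-P_0)J^{-1}(G+P_0)]$ have positive real parts.
\end{enumerate}
All three involve only power flow data, gains and the range. Assumption (A3) is automatic when $P_0=Q_0=0$. Let $\vartheta_i$ be the real eigenvectors in (A2), with $\vartheta_i^T\Lambda_p\vartheta_i=1$, and put $F=(G+P_0)\Lambda_q^{-1}(G-P_0)$.

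For $\operatorname{Re}s\ge0$, the denominators of $Y(s\pm j)$ in \eqref{modal} are at least $\sin\varphi_a$ in modulus. Also, $\sum c_kc_k^T\preceq G/\sin\varphi_a$. Hence $G(s)$, $B(s)$ and their first two derivatives are bounded uniformly over all compatible networks. In particular, $B(s)=B-sB'+O(s^2)$ and $G(s)=G+O(s)$ uniformly.

Consider a sequence $T\to\infty$ and a sequence of compatible networks, each having a normalized solution of \eqref{full} with $\operatorname{Re}s\ge0$. Subsequences are taken as needed. If $Ts$ stays bounded, then $s\to0$, and the limit of \eqref{full} contradicts (A3). Hence $|Ts|\to\infty$, and \eqref{fullQ} gives $\varrho=o(\vartheta)$. By \eqref{fullP}, $w=s\sqrt T$ is then bounded, and in the limit $(w^2\Lambda_p+J)\vartheta=0$. After conjugation and rescaling, $w\to j\Omega_i$ and $\vartheta\to\vartheta_i$ for some $i$.

Eliminating $\varrho$ and writing $\eta=T^{-1/2}$ yields
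\begin{equation}\label{pencil}
\Big[w^2\Lambda_p+J+\eta\Big(w(\Lambda_p-B')+\frac Fw\Big)+O(\eta^2)\Big]\vartheta=0 .
\end{equation}
Multiply by $\vartheta^*$ and take the imaginary part. The term $\vartheta^*J\vartheta$ is real and drops out, which leaves
\begin{equation}\label{rate}
2T\operatorname{Re}s=-1+\vartheta_i^TB'\vartheta_i+\frac{\vartheta_i^TF\vartheta_i}{\Omega_i^2}+o(1).
\end{equation}
By Result \ref{r1}, the right-hand side is at most $-\mu_i+o(1)$, where
\begin{equation}\label{mu}
\mu_i=1-\beta(\vartheta_i)-\frac{\vartheta_i^TF\vartheta_i}{\Omega_i^2}.
\end{equation}
If all $\mu_i>0$, this contradicts $\operatorname{Re}s\ge0$.

Conversely, let $\mu_i<0$, and fix a network that attains $\beta(\vartheta_i)$. The matrix in \eqref{pencil} is analytic in $w$ near $j\Omega_i$ and converges uniformly there as $\eta\to0$. By Hurwitz's theorem, its determinant has a zero tending to $j\Omega_i$. For this zero, \eqref{rate} reads $2T\operatorname{Re}s=-\mu_i+o(1)$, which is positive for large $T$. Thus:

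\begin{result}\label{r3}
Assume (A1)--(A3). If all $\mu_i>0$, there is a $T_0$ such that every compatible network, whatever its size, is stable for all $T\ge T_0$. If some $\mu_i<0$, one compatible network is unstable for all sufficiently large $T$.
\end{result}

\subsection{Full Model with Regulated Voltage}\label{sec:reg}

No limit in $T$ is needed if the voltage droop is absent, so that $\varrho=0$, and all modes have $r_k=\tan\varphi_k\ge1$. Equation \eqref{fullP} becomes $K(s)\vartheta=0$, with
\[
K(s)=s(1+Ts)\Lambda_p-Q_0+\sum_k\frac{c_kc_k^T/\cos\varphi_k}{(r_k+s)^2+1}.
\]
Pure resistors do not contribute to the sum. For real $y$ and $\nu$,
\[
\operatorname{Im}\frac1{(y+j\nu)^2+1}=-\nu\,q(y,\nu),
\]
\[
q(y,\nu)=\frac{2y}{(1+y^2)^2+2(y^2-1)\nu^2+\nu^4}.
\]
If $y\ge r_k\ge1$, then $q(y,\nu)\le q(y,0)\le q(r_k,0)=f(\varphi_k)\cos\varphi_k$. Hence, for $s=x+j\nu$ with $x\ge0$ and $\nu>0$,
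\[
\operatorname{Im}K(s)\succeq\nu(\Lambda_p-B').
\]
For real $x>0$, integrating the same bound on $q(y,0)$ gives $K(x)\succeq J+x(\Lambda_p-B')$. Therefore, if $J\succeq0$ and $\Lambda_p\succ B'$, there is no solution with $\operatorname{Re}s\ge0$ and $s\ne0$. This remains true when the inverters have different filter constants.

For the range $[\pi/4,\pi/2]$ one has $B_0'=B$ and $E=0$, so the test is simply $\Lambda_p\succ B$. When $Q_0=0$, the exact boundary can also be found. Since $B(s)$ vanishes on $\ker B$, any solution with $\operatorname{Re}s\ge0$ and $s\neq0$ is $\Lambda_p$-orthogonal to $\ker B$. Restrict the problem to that subspace, on which $K(0)\succ0$.

Raise all gains proportionally from zero to their given values. For small gains the system is stable, as just shown. Roots cannot enter the right half-plane from infinity, because $B(s)$ is bounded there. Stability can thus be lost only at some $s=j\nu$ with $\nu>0$. Let $\vartheta$ be the corresponding solution, and put
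\[
\xi=\frac{\vartheta^*B\vartheta}{\vartheta^*\Lambda_p\vartheta},\qquad h(r,\nu)=(1+r^2)\,q(r,\nu).
\]
Let $\langle\cdot\rangle$ denote the average over $k$ with weights $|c_k^T\vartheta|^2\cos\varphi_k$. The imaginary and real parts of $\vartheta^*K(j\nu)\vartheta=0$ are
\[
1=\xi\,\langle h(r,\nu)\rangle,\qquad T\nu^2=\xi\Big\langle h(r,\nu)\,\frac{1+r^2-\nu^2}{2r}\Big\rangle .
\]
For $r\ge1$, the last fraction is at least $1-\nu^2/2$. Hence $\nu^2\ge\nu_1^2=2/(1+2T)$, and so $h(r,\nu)\le h(r,\nu_1)$. Furthermore,
\begin{multline*}
4r(1+r^2)\Big[\frac1{h(r,\nu_1)}-1-\frac{\nu_1^4}4\Big]\\
=(r-1)\big[2(r-1)(1+r^2)+4\nu_1^2(r+1)-\nu_1^4(r^2+r+2)\big].
\end{multline*}
The last bracket is concave in $\nu_1^2$. It is nonnegative at $\nu_1^2=0$ and equals $2(r-1)^3$ at $\nu_1^2=2$, so it is nonnegative in between. It follows that $\xi\ge1+\nu_1^4/4=1+(1+2T)^{-2}$.

This value is attained by the compatible network $Y(p)=2B/(1+p)+G-B$. Each nonzero eigenvalue $\xi$ of $\Lambda_p^{-1}B$ then contributes the polynomial $s(1+Ts)(s^2+2s+2)+2\xi$. By the Routh--Hurwitz criterion, this polynomial is stable exactly when $\xi<1+(1+2T)^{-2}$.

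\begin{result}\label{r4}
Let the voltage magnitudes be regulated, and let $\varphi_a\ge\pi/4$. If $J\succeq0$ and the test \eqref{test} holds, then no compatible network has a nonzero root with $\operatorname{Re}s\ge0$, for any filter constants. For the range $[\pi/4,\pi/2]$, with $G\succeq B\succeq0$, $Q_0=0$ and a common $T>0$, all compatible networks are stable if and only if
\begin{equation}\label{exact}
\lambda_{\max}(\Lambda_p^{-1}B)<1+\frac1{(1+2T)^2},
\end{equation}
the angle shifts in $\ker B$ being disregarded.
\end{result}

\section{Numerical Evaluation}

The bounds are first evaluated for the two-bus system of \cite{vorobev}. The coupling impedance is $0.030+j0.110~\Omega$, and the line impedance is $0.165+j0.0817~\Omega$/km. Their angles are $\varphi_a=15.3^\circ$ and $\varphi_b=63.7^\circ$. Table \ref{tab} lists the exact range of $B'$ over all networks that have the same impedance at 50~Hz, relative to the value $B_S'$ of the series connection.

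\begin{table}[t]
\caption{Range of $B'/B_S'$ for a Given 50 Hz Impedance}\label{tab}
\centering
\begin{tabular}{c|c|c}
\textbf{Line length} & $\varphi\in[15.3^\circ,63.7^\circ]$ & \textbf{Any} $R/X$\\ \hline
0.25 km & 0.66 -- 1.00 & 0 -- 1.00\\
1 km & 0.63 -- 1.00 & 0 -- 1.00\\
3 km & 0.76 -- 1.00 & 0 -- 1.08\\
6 km & 0.85 -- 1.00 & 0 -- 1.14\\ \hline
\end{tabular}
\end{table}

For these parameters the ambiguity is large, but lies almost entirely on the safe side. A hidden network can have much less negative damping than the series equivalent, and at most 14\% more.

Next, consider the five-inverter cascade of \cite{vorobev}, with one coupling inductor and one load at each bus. Although the coupling inductors have $R/X=0.27$, all modes have $R/X\ge1$. To see this, note that $X-R<0.08~\Omega$ for a coupling inductor. For each load, $R-X>15~\Omega$, and for the four lines $R-X$ exceeds $0.41$, $0.34$, $0.24$ and $0.49~\Omega$. Divide the line values between their two ends as $(0.09,0.32)$, $(0.11,0.23)$, $(0.125,0.115)$ and $(0.30,0.19)$. At every bus, the reciprocals of these shares and of the load value then add up to less than $1/0.08$. The Cauchy--Schwarz inequality gives $\sum R_eI_e^2\ge\sum X_eI_e^2$ for every current pattern.

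Thus, with regulated voltage magnitudes and $J\succeq0$, the condition $\Lambda_p\succ B$ of Result \ref{r4} applies to this system. For its filter constant $T=10$, the right-hand side of \eqref{exact} is $1.0023$. When $Q_0=0$, the simple condition is therefore within $0.23\%$ of the best one that power flow data and the bound $R/X\ge1$ can support.

\section{Conclusion}

The power flow matrix of an RL microgrid does not determine the negative damping caused by its lines, but it confines this damping to a range that can be computed exactly. For nondegenerate data, the upper end is found by a search over one angle, and is attained by two uniform networks together with one additional line. This leads to an exact test for the damping condition and to a sharp error factor for the series RL equivalent. It also gives the worst-case stability boundary of the full model at a flat voltage profile, in the two regimes of Results \ref{r3} and \ref{r4}.

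Two questions remain open. The extremal networks generally contain transformers, so the bounds might be improved for networks known to contain none. Also, the exact worst case with both droops active has been obtained only for slow filters, without an explicit value of $T_0$.

\end{document}
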